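\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\BOPT}{\mathit{OPT}^{\mathrm{BIC}}}
\newcommand{\PFT}{\mathit{PFT}}
\newcommand{\rk}{\mathrm{rk}}

\title{The Cost of Dominant Strategies for a Broker\\ with Multi-Item Sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker buys items from sellers, resells them to buyers, and keeps the difference.
We determine, up to constant factors, how much of her optimal Bayesian profit she can lose by requiring dominant-strategy incentive compatibility (DSIC) when a seller may own several of the $m$ items.
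Sellers are additive, and all item values are independent and finitely supported.
If the buyers are unit-demand and each seller owns at most $k\le m$ items, the worst-case ratio between the optimal Bayesian and DSIC profits is $\Theta(k\log m)$.
If the buyers are additive up to a common downward-closed constraint and ownership is unrestricted, the worst-case ratio is within constant factors of an entropy-weighted fractional covering number of the constraint.

The lower bounds need only one buyer and hold for all randomized mechanisms that are truthful in expectation.
Thus one buyer and one seller can already have a gap of order $m\log m$, although the gap is constant in auctions with the same valuations.
The main step is a rigidity theorem: very rare, very large values can force the broker to choose, in effect, which of a seller's items may be traded before she hears from that seller or from the buyer.
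\end{abstract}

\section{Introduction}\sloppy

A dealer or a platform that stands between sellers and buyers earns what the buyers pay minus what the sellers are paid.
We call this intermediary a {\em broker} and her earnings her {\em profit}.
Both sides hold private information, so she must give both a reason to report it.
She may ask that truth-telling be optimal in expectation over the other agents' values (Bayesian incentive compatibility, BIC), or that it be optimal whatever the others report (dominant-strategy incentive compatibility, DSIC).

In auctions with independent values, the second requirement is cheap.
It costs nothing for one item \cite{My81}, and only a constant factor for unit-demand, additive or constrained-additive buyers \cite{CMS15,Yao15,CDW16,CZ17}.
Chen, Li and Li \cite{CLL19} carried the DSIC approach over to the broker.
They replace each seller's value by a virtual cost and run a one-sided mechanism in which a higher cost never makes an item more likely to sell.
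For additive buyers this gives an 8-approximation to the optimal DSIC profit.

Their approach rests on each seller owning a single item.
In many markets a supplier offers several products that are substitutes for the buyers, and then even posted prices need not be DSIC: the supplier may withhold a low-margin product to steer a buyer to a high-margin one.
Is this a defect of particular mechanisms, which lotteries or more elaborate payments could repair?
And how far is the optimal DSIC profit from what the broker could earn with Bayesian incentives?
We show that the loss is unavoidable, and we determine its worst-case size.

\subsection{Main Results and Techniques}

Throughout, there are $m$ items, sellers are additive, and all item values are mutually independent with finite supports.
The {\em gap} of a market is its optimal BIC profit divided by its optimal DSIC profit.
Both optima allow randomization, require only interim individual rationality, and let the broker buy items that she does not resell.

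\smallskip
{\em Theorem \ref{thm:ud} (Informal).
With unit-demand buyers and at most $k\le m$ items per seller, the worst-case gap is $\Theta(k\log m)$.}
\smallskip

The upper bound holds for any number of buyers and sellers.
The mechanism keeps at most one random item from each seller, posts prices, and pays the sellers as in \cite{CLL19}.
The lower bound says that no DSIC mechanism has an asymptotically better guarantee.
Ownership alone can be responsible for a factor of $m$: with one unit-demand buyer, merging $m$ single-item sellers can divide the optimal DSIC profit by nearly $m$ (Theorem \ref{thm:merge}).

Next, suppose that the buyers are additive up to a common downward-closed family $\cF$ of sets of items, which contains all singletons. Define
$$
\Gamma(\cF)=\max\Big\{\sum_j w_j\ln\frac{e\|w\|_1}{w_j}\ :\ w\ge 0,\ \ \sum_{j\in I}w_j\le 1\ \text{ for all } I\in\cF\Big\},
$$
where terms with $w_j=0$ are zero.
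Without the logarithm, this would be the fractional number of sets of $\cF$ needed to cover the items.

\smallskip
{\em Theorem \ref{thm:general} (Informal).
For every such $\cF$, the worst-case gap over all ownership patterns is $\Theta(\Gamma(\cF))$.
The lower bound needs only one buyer and one seller.}
\smallskip

For buyers who can use at most $d\le m$ items, the gap is therefore $\Theta(\frac md\log m)$.
For additive buyers it is $\Theta(\log m)$.

The difficulty lies in the lower bounds, since a randomized DSIC mechanism may offer arbitrary menus of lotteries to both sides.
We obtain them from a reduction that applies to every prior of the following kind.

\smallskip
{\em Theorem \ref{thm:rigid} (Informal).
Take a one-buyer market in which one common price lies in the support of every value.
After shifting all values by a constant and perturbing them with arbitrarily small probability, the following holds for every DSIC, individually rational mechanism that wastes no items and has nonnegative expected profit.
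For each seller there is a lottery over the feasible sets of her items, depending neither on her report nor on the buyer's, whose marginals bound her trade probabilities up to $\epsilon$ at all unperturbed reports.}
\smallskip

The proof has three steps.
First, we average the mechanism over many scalings of the buyer's type and, independently, of the seller's type.
The average is truthful with negligible payments.
Second, we show that a certain signed sum of four allocations of such a mechanism is nearly the same for very different types.
As a result, if either agent can block the trade of item $j$, then $j$ is hardly more likely to trade when both want only $j$ than when both want everything.
In the latter case, all items compete for the buyer's capacity.
Third, an agent who cannot block a trade must be compensated for it.
We add a tail of large values that yields almost no revenue but makes this compensation unaffordable.
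Waste is handled separately, by making the price level high compared with the margins.

\subsection{Related Work}

{\em The broker's profit} was maximized by Myerson and Satterthwaite \cite{MS83} for one buyer and one seller, and by Deng et al.\ \cite{DGTZ14} for many single-parameter agents.
The closest papers to ours are \cite{CLL19}, discussed above, and Cai and Zhao \cite{CZ19}.
The latter gives constant BIC approximations for a designer who knows her own costs and faces no incentive constraints on them.
Its Example~1 shows that revealing the costs can lose a factor of $\log m$.
The unperturbed part of our hard instance, and the Bayesian mechanism for it, are a weighted version of that example with independent costs.
The additional factor, which can be as large as $m$, comes from the seller's incentives.
We know of no earlier polynomial gap for the broker's profit with independent values.

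{\em Efficiency in two-sided markets} has a larger literature.
Colini-Baldeschi et al.\ \cite{CGK17} approximate welfare with additive sellers and XOS buyers under Bayesian incentives, and ask for a dominant-strategy counterpart.
Bergemann et al.\ \cite{BCW26} show that BIC mechanisms obtain half of the first-best gains from trade in multi-dimensional markets.
For one unit-demand buyer and single-item sellers with independent values, a constant fraction is attainable in dominant strategies \cite{CGMZ21,BLWZ26}.
These results do not bound the broker's profit.

{\em The rigidity of truthful mechanisms} is classical.
Roberts \cite{Ro79} treats deterministic rules with money, and Hylland's theorem treats unanimous lottery rules without money (see \cite{DPS07}).
Our mechanisms need be neither deterministic nor unanimous.
The first step of Lemma \ref{lem:antipodal} is a discrete, approximate form of the observation behind the posted-price theorem of Hagerty and Rogerson \cite{HR87}.
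Our upper bounds combine the favorite-item decomposition of \cite{CDW16}, the quantile-doubling argument of \cite{DMSW22,Fei22}, the vertex prices of Gravin and Wang \cite{GW19}, and the cost-monotonicity of \cite{CLL19}.

\section{Preliminaries}

A market $\cI$ has a set $M$ of $m$ items, a set $N$ of $n$ buyers, and one or more sellers.
Seller $\ell$ owns the items in $M_\ell$, and these sets partition $M$.
Giving up $T\subseteq M_\ell$ costs her $\sum_{j\in T}v^S_j$.
A downward-closed family $\cF\subseteq 2^M$ containing every singleton is publicly known.
Buyer $i$ values a bundle $A$ at $\max\{\sum_{j\in I}v^B_{ij}: I\subseteq A,\ I\in\cF\}$.
The buyers are {\em unit-demand} if $\cF$ consists of the sets of size at most one.
All $v^B_{ij}$ and $v^S_j$ are nonnegative, mutually independent and finitely supported.

Let $\cP$ be the convex hull of the indicator vectors of the sets in $\cF$.
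Let $\cP_\ell\subseteq[0,1]^{M_\ell}$ be the corresponding polytope for the sets of $\cF$ inside $M_\ell$.
We write $w(I)=\sum_{j\in I}w_j$ and $x^+=\max\{x,0\}$, and $e_j$ is the $j$-th unit vector.

A mechanism receives reports from the supports of the distributions.
It chooses a distribution $(x^B_{iA})_{A\subseteq M}$ over bundles for each buyer, a probability $x^S_j$ of buying each item, and expected payments of either sign.
As in \cite{CLL19}, feasibility means that
$$\sum_{i\in N}\sum_{A\ni j}x^B_{iA}\le x^S_j\qquad\text{for all } j.$$
Agents are risk-neutral with quasi-linear utilities.
DSIC and BIC both refer to expected utility over the mechanism's coins.
A mechanism is {\em individually rational} (IR) if truthful utilities are nonnegative at every profile.
It is {\em Bayesian individually rational} (BIR) if they are nonnegative in expectation over the other agents' values.

We write $\PFT(\cM;\cI)$ for the expected profit of $\cM$.
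Let $\OPT(\cI)$ be its maximum over DSIC and BIR mechanisms, and $\BOPT(\cI)$ its maximum over BIC and BIR mechanisms.

The maximum $\OPT(\cI)$ is attained by an IR mechanism.
Indeed, each agent has a worst type: all values lowest for a buyer, and all values highest for a seller.
Under DSIC her utility is smallest at that type, whatever the others report.
Charging her this smallest utility preserves DSIC and gives IR.
By BIR, it does not lower the expected profit.

\paragraph{Virtual values.}
For a finitely supported real random variable $t$ and $q\in(0,1]$, let $t(q)=\max\{v:\Pr[t\ge v]\ge q\}$.
Let $\Phi$ be the least concave function on $[0,1]$ with $\Phi(0)=0$ and $\Phi(q)\ge q\,t(q)$.
Its left derivative $\phi$ is the {\em ironed virtual value} \cite{My81}.
It is constant on the quantiles of each support point, so we also regard it as a nondecreasing function of $t$.
It never exceeds the largest value of $t$, and shifting $t$ by a constant shifts $\phi$ by the same constant. We have
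\begin{equation}\label{eq:iron}
\int_0^\tau\phi(q)\,dq\ \ge\ \tau\,t(\tau),\qquad\text{with equality if $\tau=\Pr[\phi\ge\theta]$ for some $\theta$.}
\end{equation}
Suppose an agent is served exactly when $\phi$ reaches a threshold independent of her report, and then pays the lowest support value at which she is served.
By the equality case, her expected payment is $\bE[\phi\cdot\bI[\text{served}]]$.
We write $\phi_{ij}$ for the ironed virtual value of $v^B_{ij}$.
We write $-c_j$ for that of $-v^S_j$, and call $c_j\ge0$ the {\em virtual cost} of item $j$.

\section{A Reduction from Dominant Strategies to Fixed Assortments}

In this section there is one buyer, and values are measured from a common price level.

\begin{definition}
A {\em centered market} $D$ consists of $2m$ independent, finitely supported real random variables $a_j,b_j$ $(j\in M)$.
For large $C$, let $\cI_C(D)$ be the market with $v^B_j=C+a_j$ and $v^S_j=C-b_j$.

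A {\em rule} $R$ for $D$ specifies, at each profile $(a,b)$, a vector $x(a,b)\in\cP$ and a payment from each agent to the broker.
The buyer's utility is $a\cdot x$ minus her payment.
Seller $\ell$'s utility is $\sum_{j\in M_\ell}b_jx_j$ minus her payment.
The rule is {\em truthful} if truth-telling is dominant, and $\PFT(R;D)$ is the expected sum of the payments.
\end{definition}

At each profile, the profit of a rule is $(a+b)\cdot x$ minus the sum of the utilities.
Fix one agent and the reports of the others, and let $U(t)$ be her truthful utility at type $t$.
Truthfulness gives, for any two of her types,
\begin{equation}\label{eq:ic}
U(t)\ge U(t')+(t-t')\cdot x(t')\qquad\text{and hence}\qquad (t-t')\cdot\big(x(t)-x(t')\big)\ge0 .
\end{equation}
Now let her $j$-th coordinate run through positive values $h_1,\dots,h_K$ with $h_{i+1}=2h_i$, all else being fixed.
Let $\xi_i$ be the resulting value of $x_j$ and $U_i$ her utility.
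If the rule is also IR, then (\ref{eq:ic}) gives $U_i\ge\sum_{i'<i}h_{i'}\xi_{i'}$, so
\begin{equation}\label{eq:dyadic}
\sum_{i=1}^K\Big(\xi_i-\frac{U_i}{h_i}\Big)\le\sum_{i=1}^K2^{i-K}\xi_i\le2\max_i\xi_i .
\end{equation}

A rule never buys an item that the buyer does not use. At a high price level, this loses nothing.

\begin{lemma}\label{lem:waste}
For every centered market $D$, $\limsup_{C\to\infty}\OPT(\cI_C(D))$ is at most the supremum of $\PFT(R;D)$ over truthful IR rules $R$.
\end{lemma}

\begin{proof}
Let $\rk(A)$ be the largest size of a set of $\cF$ inside $A$.
For large $C$ the buyer values $A$ at $C\,\rk(A)+\hat a(A)$, where $\hat a(A)$ is the maximum of $a(I)$ over those largest sets $I$.
Take an optimal DSIC and IR mechanism for $\cI_C(D)$, in which the buyer pays $p^B$ and seller $\ell$ receives $p^S_\ell$. Put
$$
p_0=p^B-C\sum_Ax^B_A\rk(A),\qquad p_\ell=C\sum_{j\in M_\ell}x^S_j-p^S_\ell,\qquad \omega=\sum_jx^S_j-\sum_Ax^B_A\rk(A)\ge0 .
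$$
In terms of these payments, the incentive and IR constraints do not involve $C$.
The profit is $\bE[p_0+\sum_\ell p_\ell-C\omega]$, and it is nonnegative by optimality.

IR bounds $p_0$ and each $p_\ell$ from above, uniformly in $C$.
There are finitely many profiles, each of positive probability.
Nonnegative profit therefore bounds these payments from below, and forces $\omega=O(1/C)$ at every profile.
Take a sequence of values of $C$ attaining the limit superior along which the allocations and these payments converge.
The limit has $\omega=0$, so it gives the buyer only sets of $\cF$ and has $x^S_j=\sum_{A\ni j}x^B_A$.
It is a truthful IR rule whose profit is at least the limit superior.
\end{proof}

The next three lemmas concern two agents and involve no prior.
A {\em two-agent rule on $Z\subseteq\bR$} has types $a,b\in Z^d$ for some $d\le m$, allocations $x(a,b)$ in a convex set $\cP'\subseteq[0,1]^d$, and utilities $U^1=a\cdot x-p^1$ and $U^2=b\cdot x-p^2$.
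Fix an integer $g\ge2$ and a number $\Lambda\ge1$, and put
$$
L=mg^3,\qquad J=2mL,\qquad G=\{-L,\dots,L\},\qquad y_i=\Lambda2^i,\qquad h_i=Ly_i .
$$
Let $K$ be a positive multiple of $J$, and let $Z_0=\{sy_i: s\in G,\ 1\le i\le K\}$.
We first show that averaging over scales makes the payments small compared with $L$.

\begin{lemma}\label{lem:average}
Let $x$ be the allocation of a truthful two-agent rule on $Z_0$, and let $W\subseteq\{1,\dots,K\}$ consist of $J$ consecutive integers. Then
$$\bar x(a,b)=\frac1{J^2}\sum_{i,i'\in W}x(y_ia,\,y_{i'}b)$$
is the allocation of a truthful two-agent rule on $G$ whose payments lie in $[0,1]$.
\end{lemma}

\begin{proof}
By symmetry it suffices to consider agent 1. Charge her
$$\bar p^1(a,b)=\frac1{J^2}\sum_{i,i'\in W}\frac{p^1(y_ia,y_{i'}b)-p^1(0,y_{i'}b)}{y_i}.$$
Each of her incentive constraints is then a nonnegative combination of original ones.

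Fix $a$ and $b'=y_{i'}b$, and renumber $W$ as $1,\dots,J$.
Let $p_i=p^1(y_ia,b')-p^1(0,b')$ and $f_i=a\cdot x(y_ia,b')$, with $p_0=0$ and $f_0=a\cdot x(0,b')$.
Type $0$ does not gain by reporting $y_ia$, so $p_i\ge0$.
Type $y_ia$ does not gain by reporting the preceding type, so $(p_i-p_{i-1})/y_i\le f_i-f_{i-1}$.
Since $y_{i+1}=2y_i$,
$$\frac12\sum_{i=1}^J\frac{p_i}{y_i}\le\sum_{i=1}^J\frac{p_i-p_{i-1}}{y_i}\le f_J-f_0\le\|a\|_1\le mL=\frac J2 .$$
Averaging over $i'$ gives $0\le\bar p^1\le1$.
\end{proof}

The following lemma is the central step. The random type $u$ in it is the same for every item $j$.

\begin{lemma}\label{lem:antipodal}
Consider a truthful two-agent rule on $G$ with payments in $[0,1]$, and let $u$ be uniform on $\{g,2g,\dots,g^2\}^d$. For every $j$,
$$
x_j(Le_j,Le_j)\le x_j(Le_j,-Le_j)+x_j(-Le_j,Le_j)+\bE\big[x_j(u,u)+x_j(-u,-u)\big]+\frac{85}g .
$$
\end{lemma}

\begin{proof}
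Fix $j$ and condition on $u_{-j}$.
For $s\in G$, let $a_s$ be the vector with $j$-th coordinate $s$ and other coordinates $u_{-j}$.
For signs $\sigma,\tau\in\{+1,-1\}$ define
$$
X^{\sigma\tau}(s,t)=x_j(\sigma a_s,\tau a_t),\qquad S=\sum_{\sigma,\tau}\sigma\tau X^{\sigma\tau},\qquad T=\sum_{\sigma,\tau}\sigma\tau\,x_j(\sigma Le_j,\tau Le_j).
$$
Note that $|S|\le2$. Since $x_j(-Le_j,-Le_j)\ge0$, it suffices to prove that
\begin{equation}\label{eq:goal}
T\le\frac1g\sum_{c=1}^g\big(X^{++}(cg,cg)+X^{--}(cg,cg)\big)+\frac{85}g .
\end{equation}

{\em Step 1: away from the diagonal, $S$ is nearly a function of $s$ plus a function of $t$.}
Fix $\sigma,\tau$ and write $X=X^{\sigma\tau}$.
Let $Y(s,t)=\sum_{j'\ne j}u_{j'}x_{j'}(\sigma a_s,\tau a_t)$, and regard the payments as functions of $(s,t)$ in the same way.
Let $\nabla_1,\nabla_2$ be the backward differences in $s$ and $t$.
The two incentive constraints between agent 1's types $\sigma a_{s-1}$ and $\sigma a_s$ say that
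\begin{equation}\label{eq:local}
0\le\sigma(s\nabla_1X+\nabla_1Y)-\nabla_1p^1\le\sigma\nabla_1X .
\end{equation}
Define
$$
Q^1(s,t)=\sum_{s'=-L+1}^s\big(s'\nabla_1X+\nabla_1Y\big)(s',t),\qquad
Q^2(s,t)=\sum_{t'=-L+1}^t\big(t'\nabla_2X+\nabla_2Y\big)(s,t').
$$
Both $X$ and $p^1$ lie in $[0,1]$, so summing (\ref{eq:local}) gives $|Q^1|\le2$.
Agent 2's constraints give $|Q^2|\le2$ in the same way.
Thus $Q=Q^1-Q^2$ satisfies $|Q|\le4$. In its mixed difference the terms in $Y$ cancel:
$$\nabla_1\nabla_2Q=(s-t)\,\nabla_1\nabla_2X .$$

For a rectangle $[s_0,s_1]\times[t_0,t_1]$ with corners in $G^2$, write
$\Box X=X(s_1,t_1)-X(s_0,t_1)-X(s_1,t_0)+X(s_0,t_0)$.
If $s_0-t_1\ge g$, then
$$
\Box X=\sum_{s_0<s\le s_1}\ \sum_{t_0<t\le t_1}\frac{\nabla_1\nabla_2Q(s,t)}{s-t}
=\int_0^\infty\sum_{s,t}e^{-\theta s}e^{\theta t}\,\nabla_1\nabla_2Q(s,t)\,d\theta .
$$
For a positive monotone $f$ on an interval of integers, summation by parts gives $|\sum f\,\nabla F|\le2\max f\cdot\max|F|$.
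Applying this in each variable bounds the integrand by $16e^{-\theta g}$ in absolute value.
Hence $|\Box X|\le16/g$.
The case $t_0-s_1\ge g$ is symmetric. Adding over the four sign pairs,
\begin{equation}\label{eq:box}
|\Box S|\le64/g\qquad\text{whenever $s_0-t_1\ge g$ or $t_0-s_1\ge g$.}
\end{equation}

{\em Step 2: $S$ takes nearly opposite values on opposite sides of the square.}
Let $\sigma,\sigma'$ be signs.
The types $\alpha=\sigma\sigma'Le_j$ and $\alpha'=\sigma a_{\sigma'L}$ agree in coordinate $j$, and $\|\alpha-\alpha'\|_1\le(m-1)g^2$.
For every $b$, the two incentive constraints between them give
$$-1\le\sigma\sigma'L\big(x_j(\alpha,b)-x_j(\alpha',b)\big)\le1+(m-1)g^2\le mg^2 .$$
So replacing $\alpha'$ by $\alpha$ changes $x_j$ by at most $1/g$. The same holds for agent 2.
It follows that $S(\pm L,t)$ is within $4/g$ of $\pm\sum_{\sigma,\tau}\sigma\tau\,x_j(\sigma Le_j,\tau a_t)$, and similarly in the other variable. Therefore
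\begin{equation}\label{eq:sides}
|S(L,t)+S(-L,t)|\le\frac8g,\qquad|S(s,L)+S(s,-L)|\le\frac8g,\qquad|S(\pm L,\mp L)+T|\le\frac8g .
\end{equation}

{\em Step 3: comparing the corners with the diagonal.}
For $c=1,\dots,g$, apply (\ref{eq:box}) to the rectangles $[(c+1)g,L]\times[-L,cg]$ and $[-L,cg]\times[(c+1)g,L]$:
\begin{align*}
S((c+1)g,cg)&\ge S((c+1)g,-L)+S(L,cg)-S(L,-L)-64/g,\\
S(cg,(c+1)g)&\ge S(cg,L)+S(-L,(c+1)g)-S(-L,L)-64/g .
\end{align*}
Add these $2g$ inequalities.
The first terms on the right form $g-1$ pairs as in (\ref{eq:sides}), with two terms left over, so their sum is at least $-8-4=-12$.
The same holds for the second terms.
The third terms contribute at least $2gT-16$, and the last terms $-128$.
So the left sides add up to at least $2gT-168$.

On the other hand, $S\le X^{++}+X^{--}$.
By (\ref{eq:ic}), $X^{++}$ is nondecreasing and $X^{--}$ is nonincreasing in each variable.
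Both left sides for a given $c$ are thus at most $X^{++}((c+1)g,(c+1)g)+X^{--}(cg,cg)$.
Their total over $c$ is at most $2+2\sum_{c=1}^g(X^{++}(cg,cg)+X^{--}(cg,cg))$.
Dividing by $2g$ proves (\ref{eq:goal}).
\end{proof}

For an IR rule, the terms of Lemma \ref{lem:antipodal} that involve a negative type are controlled by the utility of an agent of type zero.

\begin{lemma}\label{lem:caps}
Consider a truthful IR two-agent rule on $Z_0$, and let
$$\rho_j=\frac1K\sum_{i=1}^K\frac{U^2(h_ie_j,0)+U^1(0,h_ie_j)}{h_i}.$$
There is a vector $z\in\cP'$ such that, for every $j$,
$$\min_{i,i'}x_j(h_ie_j,h_{i'}e_j)\le z_j+\frac{85}g+2^J\rho_j+\frac{U^2(0,0)}\Lambda .$$
\end{lemma}

\begin{proof}
Split $\{1,\dots,K\}$ into blocks of $J$ consecutive integers, and let $i,i'$ lie in the same block.
By (\ref{eq:ic}) and IR,
$$x_j(h_ie_j,-h_{i'}e_j)\le\frac{U^2(h_ie_j,0)}{h_{i'}}\le2^J\,\frac{U^2(h_ie_j,0)}{h_i},$$
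and symmetrically with the agents exchanged.
For $u$ as in Lemma \ref{lem:antipodal}, the two parts of (\ref{eq:ic}) and IR also give
$$x_j(-y_iu,-y_{i'}u)\le u\cdot x(-y_iu,-y_{i'}u)\le u\cdot x(0,-y_{i'}u)\le\frac{U^2(0,0)}{y_{i'}}\le\frac{U^2(0,0)}\Lambda .$$
For each block, apply Lemma \ref{lem:antipodal} to the allocation $\bar x$ of Lemma \ref{lem:average} and substitute these bounds.
Then average over the blocks.
The claim follows with $z$ the average of the vectors $\bE\,\bar x(u,u)$, which lies in $\cP'$ by convexity.
\end{proof}

We now choose a prior under which these utilities must be small.
Write $b_\ell$ for seller $\ell$'s type and $b_{-\ell}$ for the other sellers' types.

\begin{theorem}\label{thm:rigid}
Let $D$ be a centered market in which every $a_j$ and $b_j$ is zero with positive probability, and let $0<\epsilon\le1/2$.
There is a centered market $D'$, obtained from $D$ by independently replacing each coordinate with probability at most $\epsilon/(2m)$, such that every truthful IR rule $R$ for $D'$ with $\PFT(R;D')\ge0$ has the following properties.
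\begin{enumerate}
\item[(a)] $\PFT(R;D')\le\PFT(R;D)^++\epsilon$.
\item[(b)] For every seller $\ell$ and every $b_{-\ell}$ in the support of $D$, there is $z\in\cP_\ell$ such that $x_j(a,b)\le z_j+\epsilon$ for all $j\in M_\ell$ and all $a,b_\ell$ in the support of $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V$ bound the absolute values in the support of $D$, and let $\pi_0$ be the least probability of a profile in that support. Put
$$\eta=\frac\epsilon{8m},\qquad B=\frac{2(2mV+1)}{\pi_0\eta},\qquad g=\lceil340/\epsilon\rceil .$$
Choose a multiple $K$ of $J$ with $2^{J+1}B/K\le\epsilon/4$.
We will then take $\Lambda$ sufficiently large, and finally $\zeta>0$ sufficiently small.

Each coordinate is perturbed independently.
For $i=1,\dots,K$, it is replaced by $h_i$ with probability $\eta/h_i$; we call this a {\em spike}.
With probability $\zeta$ it is replaced by a uniform element of $Z_0$.
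Otherwise it is drawn from $D$.
A coordinate is replaced with probability at most $\eta/\Lambda+\zeta$, which we make at most $\epsilon/(2m)$.
We split the expected profit according to which coordinates are replaced.

{\em No replacement.} This has some probability $\nu\ge1/2$ and contributes $\nu\,\PFT(R;D)$.

{\em One spike and no other replacement.}
Fix the spiked coordinate, which is $a_j$ or $b_j$ for some $j$, and fix the values of all the others.
When the spike is $h_i$, let $\xi_i$ be the value of $x_j$, let $U_i$ be the utility of the agent with the spike, and let $O_i$ be the total utility of the other agents.
The profit is then at most $h_i\xi_i+2mV-U_i-O_i$. By (\ref{eq:dyadic}),
$$\sum_{i=1}^K\frac\eta{h_i}\big(h_i\xi_i+2mV-U_i-O_i\big)\le2\eta+\frac{2mV\eta}\Lambda-\eta\sum_{i=1}^K\frac{O_i}{h_i}.$$
This bound is weighted by the probability that the other coordinates are unreplaced and take the fixed values.
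Each weight is at least $\pi_0/2$, and for each of the $2m$ coordinates the weights sum to at most 1.
The terms $2\eta$ therefore contribute at most $\epsilon/2$ in total.

{\em All other cases.} Here we bound the profit by $\|a\|_1+\|b\|_1$.
If there are two or more spikes, then for every coordinate some other coordinate has a spike.
By independence, the cases with several spikes and no uniform draw contribute at most $2m(V+\eta K)\cdot2m\eta/\Lambda$.
The cases with a uniform draw contribute at most $4m^2\zeta\max\{V,h_K\}$.

Choose $\Lambda$, and then $\zeta$, so that the terms involving them total at most $\epsilon/2$, and so that $(B+2mV)/\Lambda\le\epsilon/2$.
For any one choice of the spiked coordinate and of the other values, we obtain
$$0\le\PFT(R;D')\le\nu\,\PFT(R;D)+\epsilon-\frac{\pi_0\eta}2\sum_{i=1}^K\frac{O_i}{h_i}.$$
This proves (a).
Since $\PFT(R;D)\le2mV$, it also gives $\sum_iO_i/h_i\le B$ for every such choice.
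Moreover, if some agent has utility $U$ at a profile in the support of $D$, then $\PFT(R;D)\le2mV-\pi_0U$, and so $U\le B$.

To prove (b), fix $\ell$ and $b_{-\ell}$.
Restrict the buyer and seller $\ell$ to types in $Z_0^{M_\ell}$, setting the buyer's other coordinates to zero.
The coordinates of $x$ in $M_\ell$ then form a truthful IR two-agent rule with $\cP'=\cP_\ell$.
Because zero is in the support of every coordinate of $D$, the bounds above give $\rho_j\le2B/K$ and $U^2(0,0)\le B$.
By Lemma \ref{lem:caps} there is $z\in\cP_\ell$ such that, for each $j\in M_\ell$ and some $i,i'$,
$$x_j\big(h_ie_j,(h_{i'}e_j,b_{-\ell})\big)\le z_j+\frac\epsilon2+\frac B\Lambda .$$
Now take any $a$ and $b_\ell$ in the support of $D$.
By the second part of (\ref{eq:ic}), changing the buyer's report from $a$ to $h_ie_j$ lowers $x_j$ by at most $\|a\|_1/h_i\le mV/\Lambda$.
The same bound holds when seller $\ell$ then changes her report from $b_\ell$ to $h_{i'}e_j$.
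Hence $x_j(a,b)\le z_j+\epsilon/2+(B+2mV)/\Lambda\le z_j+\epsilon$.
\end{proof}

\section{Mechanisms for Two-Sided Markets with Multi-Item Sellers}

\subsection{Broker's Profit under Bayesian Incentives}

We first bound $\BOPT$ by single-item quantities. For $\lambda\in\bR^N$, let
$$r_j(\lambda)=\bE\Big(\max_{i\in N}(\phi_{ij}-\lambda_i)-c_j\Big)^+,\qquad r_j=r_j(0).$$
The number $r_j$ is the profit of the mechanism of \cite{MS83,DGTZ14} for item $j$ alone.
That mechanism trades with a buyer of highest virtual value, breaking ties by index, if this virtual value is at least $c_j$.
It uses threshold payments on both sides and is DSIC and IR.
The following theorem is proved in the appendix.

\begin{theorem}\label{thm:bench}
Let $\beta$ be a probability vector on $M$ with positive entries.
Let $\lambda=0$ or, if the buyers are unit-demand, let $\lambda$ be any nonnegative vector. For every market $\cI$,
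$$\BOPT(\cI)\le\sum_{i\in N}\lambda_i+7\sum_{j\in M}r_j(\lambda)\ln\frac e{\beta_j}.$$
\end{theorem}

Our lower bounds on the gap come from one family of markets. Let $H(\beta)=\sum_j\beta_j\ln(e/\beta_j)$.

\begin{lemma}\label{lem:hard}
Fix $\cF$, the sets $M_\ell$, and a probability vector $\beta$ with positive entries.
Let $\beta^*_\ell=\max\{\beta(I):I\in\cF,\ I\subseteq M_\ell\}$.
There is a market $\cI$ with one buyer such that
$$\OPT(\cI)\le3\sum_\ell\beta^*_\ell\qquad\text{and}\qquad\BOPT(\cI)\ge H(\beta)/6000 .$$
\end{lemma}

\begin{proof}
Let $\kappa_j=\lfloor\log_2(2/\beta_j)\rfloor$, so that $\kappa_j\ge1$ and $\kappa_j\ge\frac12\ln(e/\beta_j)$.
Let $V=\max_j2^{\kappa_j}$.
In the centered market $D$, $a_j$ equals $2^i$ with probability $2^{-i}$ for $i=1,\dots,\kappa_j$, and equals $0$ otherwise.
The variable $b_j$ equals $0$ with probability $\beta_j/2$, and $-V$ otherwise.
Apply Theorem \ref{thm:rigid} with $\epsilon=\min_j\beta_j/4$, and let $\cI=\cI_C(D')$ for a sufficiently large $C$.

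{\em Dominant strategies.}
Consider a truthful IR rule $R$ with $\PFT(R;D')\ge0$.
Let $\bar z_j=z_j+\epsilon$ be the bounds from Theorem \ref{thm:rigid}(b); for $j\in M_\ell$ they depend only on $b_{-\ell}$.
We bound $\PFT(R;D)$.

Fix $b$ and let $A=\{j:b_j=0\}$.
Call $j\in A$ the {\em leader} if $a_j>0$ and $a_j>a_{j'}$ for every other $j'\in A$.
There is at most one leader, and $a_j+b_j\le0$ outside $A$.
Writing $U$ for the buyer's utility, the profit is therefore at most
$$\sum_{j\in A}\Big((a_jx_j-U)\,\bI[j\text{ leads}]+a_jx_j\,\bI[j\text{ does not lead}]\Big).$$
Given $a_{-j}$, item $j$ leads for a range of consecutive powers of two.
By (\ref{eq:dyadic}), the first term has expectation at most $2\bar z_j$.
The second has expectation at most
$$\bar z_j\sum_{i\ge1}\ \sum_{j'\in A\setminus\{j\}}\Pr[a_{j'}\ge2^i]\le2\bar z_j(|A|-1).$$
So the expected profit given $b$ is at most $2|A|\sum_{j\in A}\bar z_j$.

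For $j\in M_\ell$ we have $\bE\big[|A|\,\bI[j\in A]\bigm|b_{-\ell}\big]\le\frac{\beta_j}2\big(\frac32+|A\setminus M_\ell|\big)$.
Also $\sum_{j\in M_\ell}\beta_j\bar z_j\le\beta^*_\ell+\epsilon\beta(M_\ell)$ for every $b_{-\ell}$, and $\bE|A\setminus M_\ell|\le\frac12$.
Summing over the sellers gives $\PFT(R;D)\le2\sum_\ell\beta^*_\ell+2\epsilon$.
By Theorem \ref{thm:rigid}(a) and Lemma \ref{lem:waste}, for large $C$,
$$\OPT(\cI)\le2\sum_\ell\beta^*_\ell+4\epsilon\le3\sum_\ell\beta^*_\ell .$$

{\em Bayesian incentives.}
Offer the buyer a subscription for a fee $F$.
If she subscribes, approach the sellers in a fixed order and offer each the price $C$ for any one of her items, until one accepts.
The buyer must take that item at price $C$.
A seller accepts if some $b_j$ of hers is nonnegative, and supplies an item with the largest $b_j$, breaking ties by index.
This is a dominant strategy for her.

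Let $\omega_j$ be the probability under $D'$ that a subscriber receives item $j$.
The buyer subscribes exactly when $Y=\sum_j\omega_ja_j\ge F$.
The resulting direct mechanism is BIC and BIR, and it earns $F$ whenever she subscribes.

Item $j$ is supplied if no coordinate of $b$ is replaced and $A=\{j\}$, and it is supplied only if $b_j\ge0$.
Hence $\beta_j/8\le\omega_j\le\beta_j$.
When $a$ is drawn from $D$, the mean of $Y$ is $\bar Y=\sum_j\omega_j\kappa_j\ge\max\{1/8,\,H(\beta)/16\}$.
Its variance is at most $\sum_j\omega_j^22^{\kappa_j+1}\le4\sum_j\omega_j\le4\bar Y$.
Cantelli's inequality gives $\Pr[Y\ge\bar Y/2]\ge\bar Y/(16+\bar Y)\ge1/129$.
Under $D'$, no coordinate of $a$ is replaced with probability at least $3/4$.
With $F=\bar Y/2$, the profit is at least $\frac34\cdot\frac1{129}\cdot\frac{H(\beta)}{32}\ge H(\beta)/6000$.
\end{proof}

\subsection{Unit-Demand Buyers}

Suppose that the buyers are unit-demand and that $|M_\ell|\le k$ for every seller.
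We use vertex prices as in \cite{GW19}, letting the price of an item depend on its virtual cost.
For numbers $\lambda_i$, and numbers $\mu_j(c)$ indexed by the possible values $c$ of $c_j$, put
$$\delta_{ij}=\big(\phi_{ij}-c_j-\lambda_i-\mu_j(c_j)\big)^+ .$$
Choose these numbers to minimize $\sum_i\lambda_i^2+\sum_j\bE\,\mu_j(c_j)^2+\sum_{i,j}\bE\,\delta_{ij}^2$.
This function is differentiable and tends to infinity with the norm of its argument, so it has a minimizer. There,
\begin{equation}\label{eq:foc}
\lambda_i=\sum_j\bE\,\delta_{ij}\qquad\text{and}\qquad\mu_j(c)=\sum_i\bE[\delta_{ij}\mid c_j=c].
\end{equation}
All these numbers are thus nonnegative.
With $\Delta=\sum_{i,j}\bE\,\delta_{ij}$, we have $\sum_i\lambda_i=\sum_j\bE\,\mu_j(c_j)=\Delta$.

\begin{algorithm}[htbp]
\floatname{algorithm}{Mechanism}
\caption{$\cM_{UD}$ for Unit-Demand Buyers}
\begin{algorithmic}[1]
\STATE Independently for each seller, list at most one of her items, each with probability $1/k$.
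\STATE For each listed item $j$, compute $c_j$ from its owner's report on $j$. Let $P_{ij}$ be the least $v$ in the support of $v^B_{ij}$ with $\phi_{ij}(v)\ge c_j+\lambda_i+\mu_j(c_j)$, or $\infty$ if there is none.
\STATE Visit the buyers in a fixed order. Buyer $i$ takes an unsold listed item $j$ maximizing $v^B_{ij}-P_{ij}$, provided that the maximum is nonnegative, and pays $P_{ij}$. Ties go to the smallest index.
\STATE Pay the owner of each sold item $j$ the highest value in the support of $v^S_j$ at which $j$ would still have been sold.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ud}
$\cM_{UD}$ is DSIC and IR, and its expected profit is at least $\Delta/k$.
\end{lemma}

\begin{proof}
Each buyer faces prices and items that do not depend on her report, so truth-telling is dominant and IR for her.
For the sellers we verify cost-monotonicity, as in \cite{CLL19}.
The function $c+\mu_j(c)$ is nondecreasing.
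Indeed, if $c<c'$ and $c+\mu_j(c)>c'+\mu_j(c')$, then (\ref{eq:foc}) gives $\mu_j(c)\le\mu_j(c')$, a contradiction.
So lowering $v^S_j$ weakly lowers the prices of $j$ and changes no other price.

Suppose $j$ was sold to buyer $i$ before this change.
Afterwards, either an earlier buyer takes $j$, or all earlier buyers act as before and $i$ takes $j$.
The sale of $j$ is thus monotone in $v^S_j$.
Since each seller has at most one listed item, the threshold payments make truth-telling dominant and IR for her.
By (\ref{eq:iron}), the expected payment for item $j$ is $\bE[c_j\,\bI[j\text{ is sold}]]$.

Write $\mu_j$ for $\mu_j(c_j)$.
Let $E_{ij}=P_{ij}-c_j-\lambda_i-\mu_j$ if $P_{ij}$ is finite, and $E_{ij}=0$ otherwise.
Let $\bar\delta_{ij}=\bE[\delta_{ij}\mid c_j]$.
By (\ref{eq:iron}), $E_{ij}\Pr[v^B_{ij}\ge P_{ij}\mid c_j]=\bar\delta_{ij}$, and so $E_{ij}\ge0$.
The expected profit equals
\begin{equation}\label{eq:split}
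\sum_i\lambda_i\Pr[i\text{ buys}]+\sum_j\bE\big[\mu_j\,\bI[j\text{ is sold}]\big]+\sum_{i,j}\bE\big[E_{ij}\,\bI[i\text{ buys }j]\big].
\end{equation}

Let $B_{ij}$ be the event that $i$ buys something in the run where the owner of $j$ has no listed item and all else is unchanged.
By induction over the buyers, the items available in that run are always a subset of those available in the actual run.
Hence $\Pr[B_{ij}]\le\Pr[i\text{ buys}]$.
Moreover, $B_{ij}$ is independent of the pair consisting of $c_j$ and the listing for the owner of $j$.

Suppose that $j$ is listed, that $j$ is unsold when $i$ arrives, and that $B_{ij}$ fails.
None of these events depends on $v^B_{ij}$.
The earlier buyers have then acted identically in the two runs, so $i$ buys $j$ whenever $v^B_{ij}\ge P_{ij}$. Therefore
$$
\bE\big[E_{ij}\,\bI[i\text{ buys }j]\big]\ge\frac{\bE\,\delta_{ij}}k-\bE\big[\bar\delta_{ij}\,\bI[j\text{ is sold}]\big]-\frac{\bE\,\delta_{ij}}k\Pr[i\text{ buys}].
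$$
Sum over $i$ and $j$.
By (\ref{eq:foc}), the negative terms are covered by the first two sums in (\ref{eq:split}), which leaves at least $\Delta/k$.
\end{proof}

\begin{theorem}\label{thm:ud}
Let $1\le k\le m$. In every market $\cI$ with unit-demand buyers and at most $k$ items per seller,
$$\BOPT(\cI)\le15\,k\ln(em)\cdot\PFT(\cM_{UD};\cI).$$
There is such a market, with one buyer, in which $\BOPT(\cI)=\Omega(\ln(em))$ and $\OPT(\cI)=O(1/k)$.
\end{theorem}

\begin{proof}
We have $r_j(\lambda)\le\bE\,\mu_j+\sum_i\bE\,\delta_{ij}$, so $\sum_jr_j(\lambda)\le2\Delta$.
Theorem \ref{thm:bench} with uniform $\beta$ gives $\BOPT(\cI)\le\Delta+14\Delta\ln(em)$.
The first claim now follows from Lemma \ref{lem:ud}.

For the second, divide the items among $\lceil m/k\rceil$ sellers with at most $k$ items each, and apply Lemma \ref{lem:hard} with uniform $\beta$.
Then $H(\beta)=\ln(em)$ and $\sum_\ell\beta^*_\ell=\lceil m/k\rceil/m\le2/k$.
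\end{proof}

Theorem \ref{thm:rigid} also separates two DSIC problems that differ only in who owns the items.

\begin{theorem}\label{thm:merge}
For every $m$ and every $\epsilon>0$, there are value distributions for $m$ items and one unit-demand buyer such that the optimal DSIC profit with $m$ single-item sellers is more than $m-\epsilon$ times the optimal DSIC profit with one seller who owns every item.
\end{theorem}

\begin{proof}
In $D$, let $b=0$, and let each $a_j$ be $1$ with probability $\pi$ and $0$ otherwise.
Apply Theorem \ref{thm:rigid} for one seller, with error parameter $\pi^2$.
Every truthful IR rule with $\PFT(R;D')\ge0$ has $\PFT(R;D)\le\pi\sum_j(z_j+\pi^2)\le\pi+m\pi^3$.
By Lemma \ref{lem:waste}, for large $C$ the optimal DSIC profit in $\cI_C(D')$ with one seller is at most $\pi+m\pi^3+2\pi^2$.

With $m$ sellers, ask each whether she would sell at price $C$, and let the buyer take one of the offered items at price $C+1$.
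This is DSIC and IR, and it earns at least $(1-\pi^2)(1-(1-\pi)^m)$.
The ratio of these two bounds tends to $m$ as $\pi\to0$.
\end{proof}

The production-cost benchmark of \cite[Lemma 1]{CLL19} is at least the optimal DSIC profit with single-item sellers, and its definition does not involve ownership.
So no reduction to that benchmark can preserve approximation ratios for multi-item sellers.

\subsection{Arbitrary Downward-Closed Constraints}

Let $\cM_{FA}$ be the {\em fixed-assortment} mechanism.
Before reading any report, it picks $I\in\cF$ maximizing $r(I)$.
It then runs the single-item mechanism for each $j\in I$.
All agents are additive on the subsets of $I$, so $\cM_{FA}$ is DSIC and IR, and its profit is $r(I)$.

\begin{theorem}\label{thm:general}
Let $\cF$ be downward closed and contain every singleton.
In every market $\cI$ with constraint $\cF$,
$$\BOPT(\cI)\le7\,\Gamma(\cF)\cdot\PFT(\cM_{FA};\cI).$$
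There is such a market, with one buyer and one seller, in which $\BOPT(\cI)/\OPT(\cI)=\Omega(\Gamma(\cF))$.
The implied constant does not depend on $\cF$ or $m$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:bench} with $\lambda=0$.
If $r=0$, it gives $\BOPT(\cI)=0$.
Otherwise, let $\beta$ tend to $r/\|r\|_1$ to obtain $\BOPT(\cI)\le7\sum_jr_j\ln(e\|r\|_1/r_j)$.
The vector $w=r/\max_{I\in\cF}r(I)$ is feasible in the definition of $\Gamma(\cF)$, which proves the first claim.

For the second, by continuity there is a feasible $w$ with positive entries whose objective value is at least $\Gamma(\cF)/2$.
Apply Lemma \ref{lem:hard} with one seller and $\beta=w/\|w\|_1$.
Then $\OPT(\cI)\le3/\|w\|_1$, while $H(\beta)\ge\Gamma(\cF)/(2\|w\|_1)$.
\end{proof}

If $\cF$ consists of the sets of size at most $d\le m$, then every feasible $w\ne0$ has $\|w\|_1\le m/d$ and $H(w/\|w\|_1)\le\ln(em)$.
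The vector with all entries $1/d$ attains both bounds, so $\Gamma(\cF)=\frac md\ln(em)$.

\section{Conclusion and Open Problems}

We have determined, up to constant factors, the worst-case cost of dominant strategies for a broker with additive sellers and independent, finitely supported values.
It is $\Theta(k\log m)$ for unit-demand buyers and at most $k$ items per seller.
It is $\Theta(\Gamma(\cF))$ for a common constraint $\cF$ and unrestricted ownership.

Three questions remain.
First, the perturbation in Theorem \ref{thm:rigid} uses values that are doubly exponential in a polynomial of $m/\epsilon$, and our hard markets have margins far below the price level.
We do not know the gap for polynomially bounded values or for regular distributions.
Second, for bounded $k$ we have treated unit-demand buyers, and the dependence on $k$ under general constraints is open.
Third, our guarantees are tight against the Bayesian optimum.
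We do not give a constant approximation to the optimal DSIC profit in every market with multi-item sellers, and Theorem \ref{thm:merge} shows that one would require a new benchmark.

\appendix
\section{Proof of Theorem \ref{thm:bench}}

We treat the two sides alike by writing a buyer's coordinates as $t_j=v^B_{ij}$ and a seller's as $t_j=-v^S_j$.
Give each agent $m$ independent uniform quantiles $q_1,\dots,q_m$, and generate her coordinates as $t_j(q_j)$.
A seller's quantiles for items she does not own do not affect her type.

An agent's {\em favorite} item is the one minimizing $q_j/\beta_j$; it is unique almost surely.
Let $\psi_j$ be her ironed virtual value for $j$ if $j$ is her favorite, and $t_j$ otherwise.
Write $\psi_{ij}$ for buyer $i$, and $\psi_{0j}$ for the owner of $j$.
The first lemma is the decomposition of \cite{CDW16} with this choice of favorites, applied to both sides.

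\begin{lemma}\label{lem:flow}
For $\lambda$ as in Theorem \ref{thm:bench},
$$\BOPT(\cI)\le\sum_i\lambda_i+\sum_j\bE\Big(\max_i(\psi_{ij}-\lambda_i)+\psi_{0j}\Big)^+ .$$
\end{lemma}

\begin{proof}
Fix a BIC and BIR mechanism and an agent.
For a seller, let $y_j(t)$ be the interim probability that her item $j$ is bought.
For a buyer, let it be the interim probability that $j$ lies in a best feasible subset of her bundle, with ties broken in a fixed way.
If $U$ is her interim utility, her interim payment to the broker is $t\cdot y(t)-U(t)$.
We have $U\ge0$ and $U(t)\ge U(t')+(t-t')\cdot y(t')$; for a buyer, this holds because type $t$ can report $t'$ and use the same subsets as $t'$.
Since only one item is her favorite, her expected payment is at most
$$\sum_j\bE\Big[(t_jy_j-U)\,\bI[j\text{ is favorite}]+t_jy_j\,\bI[j\text{ is not favorite}]\Big],$$
where for a seller the sum is over her own items.

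Fix $j$ and $q_{-j}$.
Up to a null set, $j$ is the favorite exactly when $q_j<\bar q$, for some $\bar q\le1$.
Let $v_1>\dots>v_d$ be the values of $t_j$ on $(0,\bar q)$.
Let $\tau_1<\dots<\tau_d=\bar q$ be the right endpoints of their quantile intervals, so that $t_j(\tau_s)=v_s$.
Write $\xi_s$ and $U_s$ for $y_j$ and $U$ at $v_s$, and put $\xi_{d+1}=0$.
The incentive constraints make $\xi_s$ nonincreasing in $s$.
Together with $U_d\ge0$, they give by downward induction
$$v_s\xi_s-U_s\le\sum_{s'\ge s}v_{s'}(\xi_{s'}-\xi_{s'+1}).$$
Integrating and using (\ref{eq:iron}),
$$\int_0^{\bar q}(t_jy_j-U)\,dq_j\le\sum_s\tau_sv_s(\xi_s-\xi_{s+1})\le\sum_s\Phi(\tau_s)(\xi_s-\xi_{s+1})=\int_0^{\bar q}\phi\,y_j\,dq_j .$$
So her expected payment is at most $\sum_j\bE[\psi_jy_j]$.

Now let $y_{ij}$ denote the corresponding probability for buyer $i$ at the full profile.
The agents are independent, so the profit is at most $\sum_j\bE[\sum_i\psi_{ij}y_{ij}+\psi_{0j}x^S_j]$.
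We have $\psi_{0j}\le0$ and $\sum_iy_{ij}\le x^S_j\le1$.
For unit-demand buyers we also have $\sum_jy_{ij}\le1$, and so $\sum_{i,j}\lambda_iy_{ij}\le\sum_i\lambda_i$.
The lemma follows.
\end{proof}

The next lemma is the quantile-doubling argument of \cite{DMSW22,Fei22}, in the form we need.
For a finitely supported random variable $X$ in $[-\infty,\infty)$, let $\pi_X(c)=\sup_{p\in\bR}(p+c)^+\Pr[X\ge p]$.

\begin{lemma}\label{lem:double}
If $X$ and $X'$ are independent variables of this kind, then
$\bE(X+X')^+\le2\,\bE\,\pi_X(X')+2\,\bE\,\pi_{X'}(X)$.
\end{lemma}

\begin{proof}
Condition on $X'=c$. Let $X(q)$ be the quantile function of $X$, and let $\bar q=\Pr[X+c\ge0]$.
A change of variables gives
$$\bE(X+c)^+=2\int_0^{\bar q/2}\big(X(q)-X(2q)\big)\,dq+2\int_{\bar q/2}^{\bar q}\big(X(q)+c\big)\,dq .$$
Since $q(X(q)+c)\le\pi_X(c)$, the second term is at most $2\ln2\cdot\pi_X(c)\le2\pi_X(c)$.
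The expectation of the first term over $c$ is
$$2\int\big(X(q)-X(2q)\big)\Pr[X'\ge-X(2q)]\,dq,$$
taken over $q\le1/2$ with $X(2q)$ finite.
Choosing $p=-X(2q)$ shows that the integrand is at most $\pi_{X'}(X(q))$.
\end{proof}

\begin{lemma}\label{lem:item}
For every item $j$, $\ \bE\big(\max_i(\psi_{ij}-\lambda_i)+\psi_{0j}\big)^+\le7\,r_j(\lambda)\ln(e/\beta_j)$.
\end{lemma}

\begin{proof}
Let $\gamma=\ln(e/\beta_j)\ge1$.
Index the owner of $j$ by $0$ and the buyers by $1,\dots,n$.
Let $t_i$, $\phi_i$ and $q_i$ be agent $i$'s coordinate, ironed virtual value and quantile for item $j$, after subtracting $\lambda_i$ from the first two if $i$ is a buyer.
Let $A_i=t_i$ if $j$ is not agent $i$'s favorite, and $A_i=-\infty$ otherwise.
Put $\phi^*=\max_{i\ge1}\phi_i$ and $A^*=\max_{i\ge1}A_i$.
The quantity to be bounded is at most
\begin{equation}\label{eq:four}
\bE(\phi^*+\phi_0)^++\bE(A^*+\phi_0)^++\bE(\phi^*+A_0)^++\bE(A^*+A_0)^+ .
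\end{equation}
The first term is $r_j(\lambda)$. We claim that for every real $c$,
\begin{equation}\label{eq:claims}
\bE(A^*+c)^+\le\gamma\,\bE(\phi^*+c)^+\qquad\text{and}\qquad\pi_{A^*}(c)\le\bE(\phi^*+c)^+ .
\end{equation}

Let $f(q)$ be the probability that $j$ is not an agent's favorite when her quantile for $j$ is $q$.
A union bound gives $f(q)\le\min\{1,q/\beta_j\}$, so $\int_0^1f(q)/q\,dq\le\gamma$.
Independently for each buyer, draw $\tau_i$ with density $f(\tau)/(\gamma\tau)$, and set $\tau_i=0$ with the remaining probability.
Let $A_i'=t_i(\tau_i)$ if $q_i\le\tau_i$, and $A'_i=-\infty$ otherwise.

On the event $q_i\le\tau_i$, the variable $\tau_i$ has (unnormalized) density $f(\tau)/\gamma$.
So the $A_i'$ are distributed as the $A_i$ when each is kept independently with probability $1/\gamma$ and set to $-\infty$ otherwise. Thus
$$\bE(\max_iA_i'+c)^+\ge\bE(A^*+c)^+/\gamma .$$
Now condition on all the $\tau_i$ and on which of the events $q_i\le\tau_i$ hold.
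This determines the $A_i'$, and by (\ref{eq:iron}) each $\phi_i$ has conditional expectation at least $A_i'$.
Jensen's inequality gives $\bE(\max_iA'_i+c)^+\le\bE(\phi^*+c)^+$, proving the first claim.

For the second claim, fix $p$ and condition on the set of buyers with $t_i\ge p$.
By (\ref{eq:iron}), each of them has conditional expected virtual value at least $p$.
So $\bE(\phi^*+c)^+\ge(p+c)^+\Pr[\max_{i\ge1}t_i\ge p]\ge(p+c)^+\Pr[A^*\ge p]$.

The same arguments, for a single agent, prove (\ref{eq:claims}) with $A_0,\phi_0$ in place of $A^*,\phi^*$.
The seller is independent of the buyers.
Hence the first claim bounds each of the two middle terms of (\ref{eq:four}) by $\gamma\,r_j(\lambda)$.
By Lemma \ref{lem:double} and the second claim, the last term is at most twice the sum of the two middle terms.
The total is at most $(1+6\gamma)\,r_j(\lambda)\le7\gamma\,r_j(\lambda)$.
\end{proof}

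Theorem \ref{thm:bench} follows from Lemmas \ref{lem:flow} and \ref{lem:item}.

\end{document}
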